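\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\def\argmin{\mathop{\mathrm{argmin}}}

\title{Exponentially Slow Opinion Dynamics from\\ Non-Quadratic Local Optimization Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hegselmann-Krause (HK) model, each agent moves to the point that minimizes the sum of squared distances to the opinions within its confidence radius. Following Chatterjee, Sarwate and Vishwanath, we replace the square by another cost $h$ of the Euclidean distance, common to all agents. We assume that $h$ is regular: smooth and strictly convex, with power-type bounds on its derivative near zero. These dynamics always converge in finite time, and on the line the time is polynomial in the number $n$ of agents. Our main result is that, unless $h$ is quadratic just below the confidence radius, there is a fixed dimension, depending on $h$, in which convergence can take $\exp(n^c)$ steps. This covers $h(r)=r^p$ for every $1<p<\infty$ other than $2$. Among real-analytic regular costs, the quadratic cost is therefore the only one with polynomial convergence time in every dimension. In the same class, it is also the only one for which opinions converge in every dimension when some agents are closed-minded.
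\end{abstract}

\section{Introduction}

A model of a social system fixes one formula for behavior that is known only roughly. It is therefore important to know which of its predictions survive a change in the formula. In the Hegselmann-Krause (HK) model~\cite{HK}, all agents simultaneously replace their opinions by the average of the opinions near their own. A basic prediction is that the society settles quickly: $n$ agents stop moving within $O(n^4)$ steps, whatever the dimension of the opinion space~\cite{Mar}.

Chatterjee, Sarwate and Vishwanath~\cite{CSV} read the HK update as greedy minimization of a quadratic cost of disagreement, and proposed the family of dynamics obtained from other costs. They considered scalar opinions, and observed that finite-time convergence can be lost if an agent charges its own movement and its disagreement with others at different rates. When one convex cost is used for both, this obstacle disappears. The rule then looks like a harmless variant of HK: the neighbor relation is still symmetric, and every agent still moves to a weighted average of its neighbors. Does the society still settle quickly?

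For scalar opinions it does. For vector opinions we show that the answer singles out the quadratic cost. Take any cost $h$ that is regular in the sense of Section~\ref{sec:model} and is not quadratic on any interval ending at the confidence radius. Examples are $r^4$, which was simulated in~\cite{CSV}, as well as $r^{2.001}$, $r^{1.999}$ and $\log\cosh r$. We construct, in a large but fixed dimension depending on $h$, societies of $n$ identical agents that keep moving for $\exp(n^c)$ steps. The distance is Euclidean, all agents have the same confidence radius, and there is no outside input.

The polynomial bounds for HK rest on an energy that never increases. With a non-quadratic cost, two groups of agents that repeatedly overshoot each other can gain a little energy as edges between them appear and disappear. We amplify this gain until the two groups can run any finite program without stopping. The remaining difficulty is that averaging contracts every finite structure. Our program continually repairs its own surroundings, using a hierarchy of resting groups in which each level is disturbed half as often as the one before.

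Finally, we consider external influence by closed-minded agents, who are heard but never move. The HK dynamics converges in their presence~\cite{CW}. For each of the non-quadratic costs above, our construction gives a finite society with closed-minded agents that never converges.

\subsection{Related Work}

For the original dynamics on the line, the convergence time is $O(n^3)$~\cite{BBCN,MT}. Wedin and Hegarty~\cite{WH} proved a quadratic lower bound, and Ye and Goel~\cite{YG} recently proved a matching cubic one. In higher dimensions, Bhattacharyya et al.~\cite{BBCN} obtained a polynomial bound from the energy of Roozbehani et al.~\cite{RMF}. Etesami and Ba\c{s}ar~\cite{EB} removed the dependence on the dimension, and Martinsson~\cite{Mar} reached $O(n^4)$.

Other local rules have also been studied. Amir, Nazarov and Peres~\cite{ANP} found sharp polynomial rates for asynchronous minimization of the cost $r^p$ on a fixed graph. Hoefer et al.~\cite{HKLS} study ordinal versions of HK, including median updates. Unequal confidence radii can destroy convergence~\cite{ET,HOW}, but there the neighbor relation is not symmetric. Chazelle showed that averaging can be exponentially slow on adversarially chosen graphs~\cite{Cha11}, and that it can simulate computation when the rule that forms the graph may be designed~\cite{Cha15}. In our setting neither the graph nor the rule is ours to choose. We know of no earlier superpolynomial lower bound for these dynamics, for any regular cost.

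We borrow two ideas. Chazelle and Wang~\cite{CW} use extra coordinates to give each pair of agents its own threshold. Those coordinates are held fixed in their model, whereas we must keep them in place through the dynamics. We also use the slow contraction of agents on a large circle, which underlies the planar lower bound in~\cite{BBCN}. The picture of edges as springs appears in~\cite{YG}.

\section{HK dynamics with a general cost}\label{sec:model}

\paragraph*{Notation.} We write $|\cdot|$ for the Euclidean norm and $\Z_m$ for the integers modulo $m$. The letters $c$ and $C$ denote positive constants that depend only on the cost and may change from line to line.

Agent $i\in\{1,\dots,n\}$ has opinion $x_i(t)\in\R^d$. The confidence radius is $1$, and the update is
\begin{equation}\label{eq:rule}
x_i(t+1)=\argmin_y\sum_{j\in\mathcal N_i(t)}h(|y-x_j(t)|),\qquad
\mathcal N_i(t)=\{j:|x_j(t)-x_i(t)|\le 1\}.
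\end{equation}
Note that $i\in\mathcal N_i(t)$. This is the rule of~\cite{CSV} for vector opinions, with inertial and disharmonic costs both equal to $h$. The \emph{convergence time} is the first time after which no agent moves. Let $T_{h,d}(n)$ be its supremum over initial opinions.

We call $h$ \emph{regular} if it is $C^1$ on $[0,\infty)$ with $h(0)=h'(0)=0$, it is $C^2$ with $h''>0$ on $(0,\infty)$, and there are $0<\kappa_1\le\kappa_2$ with $\kappa_1\le rh''(r)/h'(r)\le\kappa_2$ for $0<r\le2$. Integrating the last condition gives
\begin{equation}\label{eq:scale}
\lambda^{\kappa_1}h'(r)\le h'(\lambda r)\le\lambda^{\kappa_2}h'(r)\qquad(1\le\lambda\le 2/r).
\end{equation}
The costs $r^p$ with $1<p<\infty$, $\log\cosh r$ and $\sqrt{1+r^2}-1$ are all regular.

For regular $h$, the minimizer $y$ in~\eqref{eq:rule} is unique and depends continuously on the neighbors' opinions. Put
\[
w(q)=h'(\sqrt q)/\sqrt q\qquad(q>0),
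\]
so that the gradient of $h(|y|)$ is $w(|y|^2)y$. Unless all neighbors coincide, $y$ is the average of the neighboring opinions $x_j\ne y$ with positive weights proportional to $w(|y-x_j|^2)$. The function $w$ is constant exactly when the cost is quadratic.

\subsection{Finite-time convergence}

We first record what all regular costs share with HK. The argument on the line adapts that of~\cite{BBCN}.

\begin{proposition}\label{prop:finite}
For a regular cost, every trajectory of~\eqref{eq:rule} converges in finite time. Moreover, $T_{h,1}(n)=O(n^{1+2/\kappa_1})$.
\end{proposition}

\begin{proof}
We use the following case of Moreau's theorem~\cite{Mor}. Suppose agents communicate over undirected graphs whose union over $[t,\infty)$ is connected for every $t$. Suppose also that, for each graph, the new state of an agent is a continuous function of the states and lies in the relative interior of the convex hull of its own and its neighbors' states. Then all states converge to a common point.

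Group the agents into the components of the graph of edges that occur infinitely often. After some time there are no edges between groups, and Moreau's theorem applies to each group. Once a group has diameter at most $1$, its members have the same neighbors, so they merge and stop.

Now let $d=1$ and $\rho=1/(1+n^{1/\kappa_1})$. If the neighbors of an agent span $[\alpha,\beta]$, its new opinion $y$ satisfies $h'(\beta-y)\le nh'(y-\alpha)$, and symmetrically. By~\eqref{eq:scale},
\[
(1-\rho)\alpha+\rho\beta\le y\le\rho\alpha+(1-\rho)\beta .
\]
Distinct components of the neighbor graph never meet again. Take a component with minimum $m$ and width greater than $1$. Some agent in $[m,m+1]$ has a neighbor beyond $m+1$. Either this agent lies in $[m+\rho,m+1]$ now, or it does so after one step. At that time every agent of the component has a neighbor at or beyond $m+\rho$, so one step later all are at or beyond $m+\rho^2$. The sum of the widths of the components, initially at most $n$, thus drops by $\rho^2$ every two steps. When all widths are at most $1$, one more step ends the motion.
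\end{proof}

\subsection{The convergence time for vector opinions}

Our main result shows that the polynomial bound does not extend beyond the line.

\begin{theorem}\label{thm:main}
Let $h$ be a regular cost such that $w$ is not constant on any interval $(q_0,1)$ with $0<q_0<1$. Then there are a dimension $d$ and a constant $c>0$, both depending only on $h$, such that
\[
T_{h,d}(n)\ge\exp(n^c)\qquad\text{for all sufficiently large }n.
\]
\end{theorem}

\begin{corollary}
Let $h$ be regular and real-analytic on $(0,\infty)$. Then $T_{h,d}(n)$ is polynomially bounded for every $d$ if and only if $h$ is a multiple of $r^2$. In particular, among the costs $r^p$ with $1<p<\infty$, this holds only for $p=2$.
\end{corollary}

\begin{proof}
For the quadratic cost, $T_{h,d}(n)=O(n^4)$ by~\cite{Mar}. Otherwise $w$ is analytic and non-constant, so Theorem~\ref{thm:main} applies.
\end{proof}

We will locate minimizers with the following estimate, whose constant does not depend on the dimension.

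\begin{lemma}\label{lem:locate}
Let $f(y)=\sum_jh(|y-p_j|)$, and suppose at least $m$ of the points $p_j$ have distance between $3/4$ and $3/2$ from $\hat y$. There is $c>0$ such that, if $|\nabla f(\hat y)|<cm/4$, the minimizer of $f$ lies within $|\nabla f(\hat y)|/(cm)$ of $\hat y$.
\end{lemma}

\begin{proof}
At $|y|=r$, the Hessian of $h(|y|)$ has eigenvalues $h''(r)$ and $h'(r)/r$. Both are at least some $c>0$ for $1/2\le r\le2$. Along any ray from $\hat y$, the slope of $f$ at distance $t\le1/4$ is therefore at least $cmt-|\nabla f(\hat y)|$. The claim follows by convexity.
\end{proof}

\section{Constructing a slow society}

The society consists of one group of agents that is always moving, the \emph{head}, and $4N$ groups that rest unless the head visits them, the \emph{anchors}. The anchors are arranged along one coordinate axis, and each visit displaces the anchor visited. We first give a program that keeps the anchors in order for exponentially many visits. We then show that a non-quadratic cost can drive the head through any program, and finally we place the agents.

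\subsection{A self-repairing program}

Fix a small $\zeta>0$ with $1/\zeta$ an integer. A \emph{jump program} is a finite set of instructions. It acts on a head at $z\in\R$ and on anchors at $z_j\in\R$, indexed by an interval of integers. One anchor is \emph{current}, and the head starts at its position.

An instruction has an offset in $\{\pm1,\pm2\}$, a range $\tau\in[\zeta,3]$, a label \emph{weak} or \emph{strong}, and two successors, one for success and one for failure. It attempts a jump to the \emph{target} $j$, whose index is that of the current anchor plus the offset. An execution is \emph{accurate} if, for some $\delta\in(0,\zeta]$, every attempt obeys two rules.
\begin{enumerate}
\item[(J1)] The attempt succeeds if $|z-z_j|\le\tau-\zeta$ and fails if $|z-z_j|\ge\tau+\zeta$. A failure moves nothing.
\item[(J2)] After a success, the target is current, the head is within $\zeta$ of it, and no other anchor has moved. A weak jump moves the target by at most $\zeta\delta$. A strong jump moves it toward the previous position of the head, by at least $\delta$ and at most $\zeta$.
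\end{enumerate}
Within these rules the outcomes may be adversarial. The anchors are \emph{well spaced} if $1/4\le z_{j+1}-z_j\le1$ for all $j$.

\begin{lemma}\label{lem:program}
There are an absolute constant $\zeta$ and a jump program with the following property. For every $N\ge2$ there is a placement of $4N$ anchors in $[-N,N+1]$ such that, along every accurate execution with fewer than $2^{N-1}$ attempts, the anchors stay well spaced, the next target exists, and at most $3/\zeta$ consecutive attempts fail.
\end{lemma}

\begin{proof}
We argue by induction on the attempts, so all bounds may be assumed at earlier times. While the anchors are well spaced, jumps of range $3$ succeed. Jumps are weak and of range $3$ unless stated otherwise.

\emph{Two subroutines.} To \emph{measure} the distance to a target, try the ranges $\zeta,2\zeta,\dots,3$ until a jump succeeds, and then jump back. The successful range is within $4\zeta$ of the distance.

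To \emph{place} the current anchor $A$ at a prescribed distance from an anchor $A'$, use an anchor $A''$ on the other side of $A$. Measure the distance to $A'$, and stop if the reading is within $6\zeta$ of the goal. Otherwise jump to $A'$ if the reading is too large, or to $A''$ if it is too small, return to $A$ by a strong jump, and repeat. Each pass starts with an error greater than $2\zeta$ and has three successful weak jumps. It therefore preserves the sign of the error and reduces its size by at least $\delta-3\zeta\delta\ge\delta/2$. Initial errors will be at most $1$, so there are at most $2/\delta$ passes. The final error is at most $10\zeta$, and the weak jumps cause a total displacement of at most $8\zeta$.

\emph{The program.} For $1-N\le i\le N$, call anchor $2i$ \emph{post} $i$ and anchor $2i+1$ its \emph{marker}. Write the position of post $i$ as $i+u_i$, with $u_i=0$ initially. The \emph{left} post $1-l$ and the \emph{right} post $l$ have \emph{level} $l\ge1$. A marker stores two bits by lying $0.3$, $0.4$, $0.5$ or $0.6$ to the right of its post. One bit says whether the level is $1$. The other is a counter bit, initially $0$.

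Put $\Delta_2=1/200$ and $\Delta_1=\Delta_2/11$. To \emph{service} post $i$, the head measures the distances to its marker and to posts $i\pm1$. It then shifts the post, using the placing subroutine and its readings, as follows.
\begin{itemize}
\item For a left post, move $u_i$ by $\Delta_1$ toward $u_{i-1}$.
\item For a right post, move $u_i$ by $\Delta_2$ toward $u_{i+1}$ if $|u_{i+1}-u_i|>1/20$, and by $\Delta_2$ toward $u_{i-1}$ otherwise.
\end{itemize}
Ties are broken arbitrarily. Last, the head places the marker again, with the counter bit flipped.

In one \emph{round}, the head starts at post $0$ and services left posts of levels $1,2,\dots$ until it has flipped a counter bit from $0$ to $1$. It walks back, reading markers to recognize level $1$. It then does the same on the right and returns to post $0$. This is a finite program that does not depend on $N$ or $\delta$. Level $l$ is serviced in the rounds divisible by $2^{l-1}$, so the executions in question never service level $N$, and all targets exist.

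A \emph{period} of a post runs from the start of one of its services to the start of the next. The time before its first service also counts as a period. In one period, the post and its marker take part in a bounded number of subroutine calls and walking steps. Hence there is $\sigma=O(\zeta)$, with an absolute constant, that bounds all errors of reading and placing, and also the total unintended motion of a post or its marker in one period. The intended motion during a service is monotone. Choose $\zeta$ so that $\sigma\le\Delta_1/10$.

\emph{Gaps on one side.} Let $y$ be $u_i$ minus the displacement of the next post outward. Put $(b,\Delta)=(0,\Delta_1)$ on the left and $(b,\Delta)=(1/20,\Delta_2)$ on the right. Two consecutive periods of post $i$ contain at most one service of the outer post. During them, $y$ varies by at most $3\Delta+4\sigma\le4\Delta$.

If $y\ge b+3\Delta$ at the start of a service, then $y>b+\sigma$ at the start of the next. Both services then decrease $y$, and its net change over the two periods is at most $-2\Delta+\Delta+4\sigma<0$. The same holds for $-y$. So $|y|\le b+7\Delta$ at every second service, and at all times
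\begin{equation}\label{eq:gaps}
|y|\le b+11\Delta .
\end{equation}
In particular, adjacent left posts have displacements that differ by at most $\Delta_2$.

\emph{The central gap.} We claim that $E_l=u_l-u_{1-l}$ satisfies $|E_l|\le4l\Delta_2$ at all times. Apart from the intended shift of post $l$, the quantity $E_l$ varies by at most $\Delta_1+3\sigma\le\Delta_2/5$ in a period of that post. Suppose $E_l>(4l-2)\Delta_2$ at the start of a service. The claim for the adjacent levels and~\eqref{eq:gaps} give
\begin{align*}
u_{l-1}&\le u_{1-l}+\Delta_2+4(l-1)\Delta_2<u_l-\Delta_2,\\
u_{l+1}&\le u_{1-l}+\Delta_2+4(l+1)\Delta_2<u_l+7\Delta_2 .
\end{align*}
(For $l=1$ the first inequality is trivial.) Since $7\Delta_2+\sigma<1/20$, either branch of the rule decreases $u_l$, and $E_l$ is smaller at the end of the period. It follows that $E_l\le(4l-\frac45)\Delta_2$ at the start of every service, and $E_l\le4l\Delta_2$ throughout. The lower bound is symmetric.

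By~\eqref{eq:gaps} and the case $l=1$, consecutive posts are between $0.89$ and $1.11$ apart. Each marker is within $0.01$ of its intended offset, or is being moved between two such offsets. Thus markers are read correctly and the anchors are well spaced. Failures occur only during measurements, which proves the last assertion.
\end{proof}

\subsection{Extracting work from a non-quadratic cost}

The head will consist of two halves whose relative displacement $X$ records the state of the program. Here we design the edges between the halves.

A \emph{control graph} is a finite set of \emph{stations}, each with a failure successor and a success successor. Give each station $s$ a new \emph{landing state} $s^+$. Join $s$ to its failure successor, and $s^+$ to its success successor, by directed paths $t_0,t_1,\dots,t_L$ with new interior states. We call these paths \emph{tracks}. Every state $s$ now has a unique next state $s'$ along a track.

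Some states are \emph{paired}. Each station is paired with its landing state, and no state lies in two pairs. Represent the states by a basis $\{X_s\}$ of a Euclidean space $V$ with
\[
|X_s|=\epsilon,\qquad
\langle X_s,X_t\rangle=\begin{cases}\epsilon^2/4&\text{if $s,t$ are paired},\\0&\text{for all other }s\ne t.\end{cases}
\]
Such a basis exists because this Gram matrix has all eigenvalues at least $3\epsilon^2/4$.

A \emph{spring} has a center $v\in V$, a length $\ell>0$ and a weight $k>0$. Put $q(X)=\ell^2+|v-X|^2$ and $q_s=q(X_s)$. The spring is \emph{active} at $s$ if $q_s\le1$. In that case its \emph{force} at $s$ is
\[
k\,w(q(\bar X_s))\,(v-\bar X_s),\qquad\text{where }\bar X_s=(X_s+X_{s'})/2 .
\]
The \emph{work} of a force at $s$ is its inner product with $X_{s'}-X_s$. Expanding squares shows that an active spring does work $\frac k2W_U(q_s,q_{s'})$, where
\begin{equation}\label{eq:work}
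W_U(\alpha,\beta)=(\alpha-\beta)\,w\Big(\frac{\alpha+\beta}2-U\Big),\qquad U=\frac{|X_{s'}-X_s|^2}4 .
\end{equation}
For constant $w$ these terms telescope along a path. The next lemma exploits their failure to do so otherwise.

\begin{lemma}\label{lem:drive}
Let $h$ be as in Theorem~\ref{thm:main}. There are $\epsilon\in(0,1/100]$, $\mu>0$ and $C$, depending only on $h$, with the following property. For every control graph and every $\Gamma_0>0$, there are a track length $L$ and a pairing such that, for any additional forces (\emph{loads}) of norm at most $\Gamma_0$ at the landing states, some finite family of springs satisfies:
\begin{enumerate}
\item[(a)] every spring has $|v|\le2\epsilon$, $|\ell^2-1|\le1/100$, and $|q_s-1|\ge\mu$ for all states $s$;
\item[(b)] at every state some spring is active, and the forces, including any load, sum to zero;
\item[(c)] the springs active at any one station have total weight at most $C$.
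\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: prescribing $q$.} Let $0<\mu<\epsilon^2/2$. Prescribe values $q_s\in[1-\epsilon^2,1-\mu]$ at up to three states, and $q_s=1+\mu$ at all others. These are realized by the $v$ and $\ell$ with
\[
\langle v,X_s\rangle=(1+\mu-q_s)/2,\qquad\ell^2=1+\mu-\epsilon^2-|v|^2 .
\]
The eigenvalue bound gives $|v|\le2\epsilon$, so (a) holds. We say that the spring is \emph{based at} $t_j$ with \emph{profile} $(\alpha_0,\alpha_1,\dots)$ if its prescribed values are $\alpha_0,\alpha_1,\dots$ at $t_j,t_{j+1},\dots$.

\emph{Step 2: a source of work.} We find a profile and a weight $k_0$ for even $j$, and a profile and a weight $k_1$ for odd $j$. They will have the property that, with a spring based at every state of an infinite track, the total work at each state is positive in the limit $\mu\to0$. There are two cases.

Suppose first that, for some $\epsilon\le1/100$, the function $w$ is not affine on $I_\epsilon=(1-\frac32\epsilon^2,1-\frac12\epsilon^2)$. We pair no states within tracks, so $U=\epsilon^2/2$ at each step. With $k_0=k_1=1$ and the profile $(1-\mu,\alpha,\beta)$, twice the total work at each state tends to
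\[
G(\alpha,\beta)=W_U(1,\alpha)+W_U(\alpha,\beta)+W_U(\beta,1).
\]
Suppose $G$ vanishes on $(1-\epsilon^2,1)^2$. Then $f(\alpha)=W_U(\alpha,1)$ satisfies $f(m+t)-f(m-t)=2t\,w(m-U)$. Letting $t\to0$ gives $f'(m)=w(m-U)$, and differentiating in $t$ gives
\[
w(m+t-U)+w(m-t-U)=2w(m-U).
\]
This makes $w$ affine on $I_\epsilon$, a contradiction. Since $G(\beta,\alpha)=-G(\alpha,\beta)$, we can choose $\alpha,\beta$ with $G>0$.

In the remaining case, $w$ is affine on the union of these intervals $I_\epsilon$, which is an interval ending at $1$. Its slope $m$ there is nonzero by hypothesis. Take $\epsilon=1/100$ and $L$ odd, and pair $t_j$ with $t_{j+1}$ for odd $j\le L-2$. Even steps then have $U_0=\epsilon^2/2$, and odd steps have $U_1=3\epsilon^2/8$. Choose $1-\epsilon^2<\beta<\alpha<1$. Use the profile $(1-\mu,\alpha)$ for even $j$ and $(1-\mu,\beta)$ for odd $j$. Twice the total work at even and at odd states tends to
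\[
k_0W_{U_0}(1,\alpha)-k_1W_{U_0}(1,\beta)\qquad\text{and}\qquad k_1W_{U_1}(1,\beta)-k_0W_{U_1}(1,\alpha).
\]
Both are positive for a suitable ratio $k_0/k_1$, because
\[
W_{U_0}(1,\alpha)W_{U_1}(1,\beta)-W_{U_0}(1,\beta)W_{U_1}(1,\alpha)
=\tfrac12m^2(1-\alpha)(1-\beta)(\alpha-\beta)(U_0-U_1)>0 .
\]

\emph{Step 3: positive work at every state.} On each track, base these springs at $t_0,\dots,t_{L-3}$, and give the one at $t_j$ the weight $\Gamma\theta^jk_{j\bmod2}$. By continuity we can fix $\mu>0$ and $\theta<1$, depending only on $h$, so that the total work at $t_j$ is at least $c\Gamma\theta^j$ for $2\le j\le L-3$. This also holds for $j=0$, where the only term is positive, and for $j=1$, where the only term that can be missing is negative.

At $t_{L-2}$ and $t_{L-1}$, the work so far is at least $-C\Gamma\theta^L$. Base two more springs at these states, with profile $(1-\epsilon^2/2,1-\epsilon^2)$ and weights $\Theta\Gamma\theta^L$ and $\Theta^2\Gamma\theta^L$ respectively. Each does work at least $c$ times its weight at its base. So for a large constant $\Theta$, the work at each of $t_0,\dots,t_{L-1}$ is at least $c$ times the total weight active there.

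Take $\Gamma=1$ on failure tracks. On success tracks, take $\Gamma$ so large that a load cancels at most half the work at $t_0$ and has norm at most $\Gamma$. The last spring of a track is also active at the station $t_L$. Choose $L$ so large that all these last springs together have weight at most $1$ and cancel at most half the work at any station. Let $F_s$ be the total force at $s$, including any load, and let $k(s)$ be the total active weight. We have arranged that
\begin{equation}\label{eq:surplus}
\langle F_s,X_{s'}-X_s\rangle\ge c\,k(s)>0,\qquad|F_s|\le C\,k(s),
\end{equation}
and that $k(s)\le C$ at stations. The constants do not depend on the graph or on $\Gamma_0$.

\emph{Step 4: canceling the surplus.} For each state $s$, add a spring with center
\[
v=\bar X_s-\frac{\epsilon}{10}\frac{F_s}{|F_s|}.
\]
By~\eqref{eq:surplus},
\[
|v-X_{s'}|^2-|v-X_s|^2=\frac{\epsilon}{5}\,\frac{\langle F_s,X_{s'}-X_s\rangle}{|F_s|}\ge c .
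\]
For any other state $t\ne s,s'$,
\[
|v-X_t|^2-|v-X_s|^2=\langle X_t-X_s,X_t-X_{s'}\rangle+2\langle v-\bar X_s,X_s-X_t\rangle
\ge\Big(\frac34-\frac{\sqrt2}5\Big)\epsilon^2 .
\]
We can therefore choose $\ell$ so that this spring is active only at $s$, with a margin that depends only on $h$. With weight $10|F_s|/(\epsilon\,w(q(\bar X_s)))\le Ck(s)$, its force is $-F_s$. Replacing $\mu$ in (a) by the smaller of the two margins completes the proof.
\end{proof}

\subsection{Placing the agents}

Take $\zeta$ and the program from Lemma~\ref{lem:program}, and $\epsilon,\mu$ from Lemma~\ref{lem:drive}. Put $\eta=\epsilon/10$ and $P=\lceil16/\eta\rceil$. The \emph{type} of anchor $j$ is $j\bmod P$. A station is a pair consisting of an instruction and the type of the current anchor. This defines a control graph, and each station $s$ has a range $\tau_s$ and a target type.

We will choose four large integers $B$, $B'$, $M$, $N$, in this order. Put $B_s=B$ for weak stations and $B_s=B'$ for strong ones, and let
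\[
\ell_s^2=1-\tfrac38\epsilon^2-\eta^2\tau_s^2 .
\]
After choosing $B'$, and before choosing $M$, apply Lemma~\ref{lem:drive} with the load
\begin{equation}\label{eq:load}
B_s\,w(\ell_s^2+\epsilon^2/2)\,(X_{s^+}-X_{(s^+)'})/2
\end{equation}
at each landing state $s^+$. These loads have norm at most $CB'$.

\paragraph*{A lattice.} We make $\lceil kM\rceil$ copies of each spring of weight $k$, and $B_s$ copies of a \emph{contact} for each station $s$. Each copy $g$ gets its own new coordinate vector $\mathbf e_g$, orthogonal to $V$. Together with $V$ these span a space $\R^D$. Define
\[
a_g=v+\ell\,\mathbf e_g\ \text{ for a spring},\qquad a_g=X_{s^+}/2+\ell_s\,\mathbf e_g\ \text{ for the contact of }s .
\]
Let $\Lambda$ be the lattice whose basis consists of the $a_g$ and three times each coordinate vector of $V$. The only vectors of $\Lambda$ shorter than $1.4$ are $0$ and the $\pm a_g$. Indeed, any vector whose coefficients on the $a_g$ have squares summing to at least $2$ has length at least $\sqrt{1.98}$, and the other cases are immediate.

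Once $M$ is fixed, we perturb the $a_g$ within this form to have rational coordinates, treating all copies of a spring or contact alike. The estimates below tolerate any sufficiently small perturbation, so we suppress it.

Let $\mathbf 1_j$ be the basis vector of $\Z_2^P$ indexed by $j\bmod P$. Define a homomorphism $\chi:\Lambda\to\Z_5\times\Z_2^P$ by $\chi(a_g)=(-2,0)$ for springs, $\chi(a_g)=(-1,\mathbf 1_j)$ for contacts with target type $j$, and $\chi=0$ on the other basis vectors. For $X\in\R^D$ with $|X|\le1/10$, the \emph{flat configuration} in $\R^D\times\R$ has the following groups.
\begin{itemize}
\item The head has one agent at $(\lambda\pm X/2,\eta z)$ for each $\lambda\in\Lambda$ with $\chi(\lambda)=(\pm1,0)$.
\item Anchor $j$ has $M$ agents at $(\lambda,\eta z_j)$ for each $\lambda\in\Lambda$ with $\chi(\lambda)=(0,\mathbf 1_j)$.
\end{itemize}
Agents whose sites $\lambda$ are distinct and do not differ by some $\pm a_g$ are more than $1.3$ apart. Well-spaced anchors of equal type are at least $4$ apart.

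The values of $\chi$ now determine the possible neighbors. A head agent at $\lambda+X/2$ can see only itself, the head agents at $\lambda+a_g-X/2$ for springs $g$, and the anchor agents at $\lambda+a_g$ for contacts $g$. An anchor agent at $\lambda$ can see only the agents of its anchor at $\lambda$, and the head agents at $\lambda\pm(a_g-X/2)$ for contacts $g$ with its type as target.

\paragraph*{Making the society finite.} By rationality, $Q\Z^D\subset\ker\chi$ for some positive integer $Q$. Put $R=QN^3/(2\pi)$ and take the sites modulo $QN^3\Z^D$. Give each group a vector of radii $(r_1,\dots,r_D)$, and send its flat point $(y,\eta z)$ to the opinion
\[
\big(r_1e^{iy_1/R},\dots,r_De^{iy_D/R},\eta z\big)\in\mathbb C^D\times\R .
\]
Thus $d=2D+1$ does not depend on $N$, and there are $O(N^{3D+1})$ agents. Initially all radii equal $R$, the values $z$ and $z_j$ are as in Lemma~\ref{lem:program}, and $X=X_s$ for the starting station $s$.

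Three kinds of maps act as isometries of the opinion space that permute the agents of each group: translations of $y$ by $\ker\chi$, the map $y\mapsto-y$, and permutations of the coordinates $\mathbf e_g$ among copies of one spring or contact. The dynamics preserves these symmetries. The first two kinds act transitively on the sites of each group. They include the reflection $y\mapsto2\lambda-y$ about any anchor site, because $\chi(2\lambda)=0$. Hence, while the radii are large, anchor agents keep their angles and the society keeps the form above. Only $X$, $z$, the $z_j$ and the radii change. By the third kind of symmetry, all copies of a contact are seen simultaneously or not at all.

Let $\phi$ be the largest value of $|R-r_m|$ over all groups and coordinates, and suppose $\phi\le N^{-1/2}$. After an isometry, the agents near any given agent lie within $o(1)$ of their flat positions as $N\to\infty$. Agents more than $1.3$ apart in the flat torus are not neighbors. The number of neighbors is bounded independently of $N$, and minimizers are uniformly continuous on compact sets. Therefore the new values of $X$, $z$ and $z_j$ are within $o(1)$ of those computed from the flat positions of the same neighbors. This holds uniformly in time. If the head sees no anchor, then $z$ and all anchors stay exactly fixed.

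\subsection{Convergence time of the construction}

Put $e_0=\min(\mu,\eta^2\zeta^2)/10$. We say that the head is \emph{in state} $s$ if $|X-X_s|\le e_0$.

\begin{lemma}\label{lem:simulate}
Let $B,B',M,N$ be sufficiently large, in this order. As long as $\phi\le N^{-1/2}$ and fewer than $2^{N-1}$ attempts have been completed, the agents carry out an accurate execution of the program, in the following sense.

In a failed attempt at station $s$, the head traverses the failure track, one state per time step. In a successful attempt, it steps from $s$ to $s^+$, which we call the \emph{first contact}, and then traverses the success track. It sees an anchor only in the first contact and the following step, and that anchor is the target.

Moreover, there is $v_0>0$, independent of $N$, such that in each first contact the new values of $z$ and $z_j$ are both at distance at least $v_0$ from both old values.
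\end{lemma}

\begin{proof}
We use induction on time, applying Lemma~\ref{lem:program} to the attempts already completed. In particular, at a station the target satisfies $1/5\le|z-z_j|\le3$, and all other anchors of its type are out of reach. We compute in the flat configuration, for a head agent at $X/2$ relative to its site. Constants in $O(\cdot)$ may depend on everything chosen before $M$. The final choice of $N$ absorbs the $o(1)$ errors.

\emph{Neighbors.} In state $t$, the squared distances to possible neighbors are within $3e_0+o(1)$ of their values at $X=X_t$. For a spring that value is $q_t$, so by Lemma~\ref{lem:drive}(a) the head sees exactly the copies of the active springs. For the contact of station $s$ with an anchor $j$, the value is
\[
1+\tfrac14|X_t-X_{s^+}|^2-\tfrac38\epsilon^2+\eta^2\big(|z-z_j|^2-\tau_s^2\big).
\]
If $t\ne s,s^+$, this is at least $1+\epsilon^2/8-9\eta^2=1+3.5\eta^2$, so the contact is not seen. If $t=s^+$ and $j$ is the target, it is at most $1-3\epsilon^2/8+9\eta^2$, so the contact is seen. If $t=s$, it equals $1+\eta^2(|z-z_j|^2-\tau_s^2)$. Since $3e_0<\eta^2\zeta^2/2$, the contact is then seen or not as (J1) requires.

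\emph{Steps without an anchor.} In state $s$, put $\hat X=X_{s'}-(X-X_s)$ and apply Lemma~\ref{lem:locate} at $\hat y=(\hat X/2,\eta z)$. The vector from $\hat y$ to the neighbor given by a spring copy $g$ is exactly
\[
a_g-\bar X_s=(v-\bar X_s)+\ell\,\mathbf e_g ,
\]
whatever the error $X-X_s$ is. By Lemma~\ref{lem:drive}(b), the $V$-components of the gradient sum to $O(1)$, which comes from rounding the numbers of copies. The components along the orthonormal vectors $\mathbf e_g$ have total norm $O(\sqrt M)$. The agent's own term is $O(1)$. There are $\Omega(M)$ neighbors, so
\begin{equation}\label{eq:free}
|X_{\rm new}-X_{s'}|\le|X-X_s|+O(M^{-1/2}).
\end{equation}

\emph{The first contact.} Take $\hat y=(X_{s^+}/2,\eta z_j)$. The $B_sM$ anchor agents in view lie at $\hat y+\ell_s\mathbf e_g$, so they contribute a gradient of norm $h'(\ell_s)M\sqrt{B_s}$. By Lemma~\ref{lem:drive}(c), there are at most $CM$ other neighbors. Lemma~\ref{lem:locate}, with $m=B_sM$, puts the new $X$ and $z$ within $C/\sqrt{B_s}$ of $X_{s^+}$ and $z_j$. We show below that the anchor's own move tends to $0$ as $M\to\infty$.

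\emph{The step from $s^+$.} Take $\hat y=(X_{(s^+)'}/2,\eta z_j)$. Let $m\ge B_sM$ be the number of neighbors other than the agent itself. Suppose first that $X=X_{s^+}$ and $z=z_j$. The anchor then exerts $M$ times the load~\eqref{eq:load} within $V$, and the springs cancel it up to $O(1)$. The rest of the gradient has norm at most $CM\sqrt{B_s}+O(\sqrt M)$. The actual errors in $X$ and $z$ change each of the $m$ terms by at most $C/\sqrt{B_s}$. So the gradient has norm at most $Cm/\sqrt{B_s}$, and the new $X$ and $z$ are within $C/\sqrt{B_s}$ of $X_{(s^+)'}$ and $z_j$.

Choose $B$ so that the bounds $C/\sqrt{B_s}$ are below $e_0/2$. At most $(3/\zeta+1)L$ steps of the kind~\eqref{eq:free} occur in a row. For large $M$, the head is therefore always in the asserted state, and it ends each successful jump within $\zeta$ of the target.

\emph{The motion of the anchor.} In both contact steps, an anchor agent sees the $M$ agents at its own site, and $2B_s$ head agents placed symmetrically about that site. It moves along the last axis toward the head, by a distance $\xi$ that satisfies
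\[
Mh'(\xi)=S\,\big(\eta|z-z_j|-\xi\big).
\]
Here $S$ is the sum of the weights $w$ of those head agents, so $cB_s\le S\le CB_s$. Thus $\xi\to0$ as $M\to\infty$. For large $M$, the moves $\xi_1$ and $\xi_2$ in the two steps satisfy
\[
c_1B_s/M\le h'(\xi_1)\le CB_s/M,\qquad h'(\xi_2)\le C\sqrt{B_s}/M ,
\]
where $c_1>0$ depends only on $h$.

Define $\delta$ by $h'(3\eta\delta)=c_1B'/M$. For a strong jump, $\xi_1\ge3\eta\delta$, while~\eqref{eq:scale} gives $\xi_2\le3\eta\delta\,(C/\sqrt{B'})^{1/\kappa_2}$. For a weak jump, \eqref{eq:scale} gives $\xi_1+\xi_2\le6\eta\delta\,(CB/B')^{1/\kappa_2}$. Choose $B'$ so that the former bound on $\xi_2$ is at most $\eta\delta$ and the latter bound is at most $\eta\zeta\delta/2$. Then choose $M$ so that $\xi_1+\xi_2\le\eta\zeta/2$ for all jumps. This proves (J2), with room for the $o(1)$ errors.

\emph{The last assertion.} In a first contact, the old values $z$ and $z_j$ are at least $1/5$ apart. The anchor moves by at most $\zeta$, and by at least a positive amount independent of $N$. The head ends within $\zeta$ of $z_j$. It also sees another head agent, whose weight is at least $c$, while the anchor agents have total weight at most $CB'M$. So its new distance from the old $z_j$ is also bounded below independently of $N$.
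\end{proof}

It remains to show that the radii do not shrink too much. Each step can cost a moving group about $1/R$ in radius, and there are exponentially many steps. The loss is made up by averaging with anchors that have moved less often.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $B,B',M$ as in Lemma~\ref{lem:simulate}. We show by induction that $\phi=O(1/N)$ during the first $2^{N-1}-1$ attempts, so that the lemma applies throughout for large $N$. Radii never exceed $R$, because new opinions are convex combinations of old ones.

For a group $A$, let $z_A$ be its value of $z$ or $z_j$, and let $\phi_A=\max_m(R-r_{A,m})$. In any step, $A$ sees itself and at most one other group $A'$. Its agents put a total weight $\omega\in[0,1]$ on $A'$, so the new value of $z_A$ is $\tilde z_A=(1-\omega)z_A+\omega z_{A'}$.

Consider the $m$th complex coordinate of an agent and of a neighbor whose radius there is $r$. They are within distance $1$. The projection of the neighbor's coordinate on the direction of the agent's coordinate is thus at least $\sqrt{r^2-1}\ge r-2/R$. Averaging these projections gives
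\[
\tilde\phi_A\le(1-\omega)\phi_A+\omega\phi_{A'}+2/R .
\]

Let $L^*$, independent of $N$, bound the number of steps from one first contact to the next, and from time $0$ to the earliest one. Define
\[
\Psi_A=\phi_A+\nu z_A^2,\qquad\nu=\frac{2L^*}{v_0^2R}.
\]
Since $\omega(1-\omega)(z_A-z_{A'})^2=|\tilde z_A-z_A|\,|\tilde z_A-z_{A'}|$, we obtain
\begin{equation}\label{eq:psi}
\tilde\Psi_A\le(1-\omega)\Psi_A+\omega\Psi_{A'}+\frac2R-\nu\,|\tilde z_A-z_A|\,|\tilde z_A-z_{A'}| .
\end{equation}

Put $\Psi^*=\nu(N+1)^2+2L^*/R$. Until the earliest first contact, all groups have $\Psi_A\le\Psi^*$. Suppose this holds just before some first contact. By~\eqref{eq:psi} and the last assertion of Lemma~\ref{lem:simulate}, both the head and the target then drop to at most $\Psi^*-2(L^*-1)/R$. In the at most $L^*-1$ steps before the next first contact, only these two groups move, and the larger of their two values rises by at most $2/R$ per step. So $\Psi_A\le\Psi^*$ persists, and
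\[
\phi\le\Psi^*=O(N^2/R)=O(1/N).
\]

The head therefore completes $2^{N-1}-1$ attempts, and it moves in every time step. The society has $O(N^{3D+1})$ agents in the fixed dimension $2D+1$. Given a large $n$, take the largest $N$ for which the society has at most $n$ agents, and add isolated agents far away. This gives $T_{h,d}(n)\ge\exp(n^c)$ for any $c<1/(3D+1)$ and all large $n$.
\end{proof}

\section{Externally influenced dynamics}

An agent is \emph{closed-minded} if it never moves but is counted by its neighbors in~\eqref{eq:rule}. It may be viewed as an external agent with a fixed message. In the language of~\cite{CSV}, it is an agent whose inertial cost is linear with slope greater than $nh'(1)$. Chazelle and Wang~\cite[Theorem 1.2]{CW} proved that, for the quadratic cost, the opinions converge asymptotically in every dimension and for any number of closed-minded agents. This also depends on the cost being quadratic.

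\begin{theorem}\label{thm:closed}
Let $h$ be as in Theorem~\ref{thm:main}. In some dimension there is a finite society, with some agents closed-minded and all others following~\eqref{eq:rule}, whose opinions do not converge. Consequently, a real-analytic regular cost guarantees convergence with closed-minded agents in every dimension if and only if it is a multiple of $r^2$.
\end{theorem}

\begin{proof}
Use the construction with just two anchors, at $z_0=0$ and $z_1=1$, and make their agents closed-minded. The program jumps to them alternately, with range $3$. The parameter $N$ now serves only to fix $R$.

The anchors are always well spaced and no attempt fails. Hence the estimates for the head in Lemma~\ref{lem:simulate} hold with no limit on the number of attempts. In the proof of Theorem~\ref{thm:main}, the anchors have constant $\Psi_A\le\nu$. They therefore stay below the level $\Psi^*-2(L^*-1)/R$ used there, and~\eqref{eq:psi} again keeps the head at or below $\Psi^*$. For one sufficiently large $N$, the head thus changes state in every step forever, and each such step moves its agents by at least $\epsilon/4$. The last statement follows from~\cite{CW} and analyticity.
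\end{proof}

\section{Discussion}

We have shown that the choice of cost in a local optimization rule can change the convergence time from polynomial to $\exp(n^c)$. Finite-time convergence holds for every regular cost, and so does polynomial time on the line. For analytic regular costs, polynomial time in all dimensions holds only for the quadratic cost, and so does convergence with closed-minded agents. Both properties fail for $r^p$ with $p$ arbitrarily close to $2$.

These are worst-case results. The initial opinions are highly symmetric, and the dimension is large and depends on the cost. We do not know whether the slowdown occurs in the plane, or how the least dimension in which it occurs behaves as $p\to2$. Our theorems also leave open the non-analytic costs that are quadratic near the confidence radius but not elsewhere. It would be interesting to know whether random initial opinions, or small incentives of the kind proposed in~\cite{CSV}, restore fast convergence.

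\end{document}
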